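# How much precision can a Byzantine-resilient product of experts keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated Gaussian process regression (GPR), a cloud combines the Gaussian predictions of $n$ agents, a fraction $\alpha$ of which are Byzantine. Zhang, Yuan and Zhu (2025) tolerate $\alpha<1/4$, one test point at a time. We study joint predictions at $m$ test points, requiring the aggregated credible ellipsoid to contain every point that all benign ellipsoids contain. A product of experts with exponents from a semidefinite program meets this requirement. In every direction it keeps a fraction $1-(m+2)\alpha$ of the smallest benign precision. Conversely, no rule can guarantee a positive fraction once $\alpha\ge1/(m+2)$. For large $m$, the loss $(m+2)\alpha$ has the optimal order when $m+3\le1/\alpha\le m^2/10$, and the optimal leading constant when $m\ll1/\alpha\le m^{3/2}/2$. The lower bounds hold even for exact posteriors under the squared-exponential kernel.

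## 1. Introduction

A product of experts (PoE) weights each prediction by its reported precision (Hinton, 2002; Cao and Fleet, 2014). A Byzantine agent therefore chooses both its answer and its weight. Without attacks, the normalized PoE has two useful properties. Its credible ellipsoid contains the intersection of the local ones, and in every direction it is at least as precise as the least precise agent. The same formula underlies ellipsoidal fusion and covariance intersection (Schweppe, 1968; Julier and Uhlmann, 1997). We ask how much of the second property must be given up to preserve the first under attack.

*Literature review.* Zhang, Yuan and Zhu (2025) trim the reported means and variances separately, and apply the normalized PoE to the agents that survive both trims. They attribute their limit $\alpha<1/4$ to the coupling of means and variances, and they treat vector-valued predictions element by element. Their error bound is governed by the worst benign agent. The aggregated variance need not reflect the actual error (Section 6.1), and correlations are not aggregated.

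Marzullo (1990) fuses intervals. For $\alpha<1/3$, the result is no wider than the widest correct interval. Chew and Marzullo (1991) treat balls and boxes.

For general ellipsoids, the best guarantee we know of comes from Byzantine vector consensus (Vaidya and Garg, 2013; Mendes and Herlihy, 2013). Given $n>(D+1)f$ points in $\mathbb R^D$, some point lies in the convex hull of every $n-f$ of them. Applied to the $D=m(m+3)/2$ natural parameters of a Gaussian, this preserves both properties when
$$1/\alpha>(m+1)(m+2)/2. \tag{1}$$
Xiang and Vaidya (2016) show that relaxing convex-hull validity by a fixed additive slack does not reduce the number of agents needed for vector consensus.

Robust scatter estimation has related limits. Maronna (1976) bounds the breakdown point of a class of M-estimators by $1/(m+1)$. For the matrix depth of Chen, Gao and Ren (2018), Paindaveine and Van Bever (2018) give a distribution whose maximal depth vanishes as the dimension grows.

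*Contributions and distinctions.* We show that $(m+2)/\varepsilon$ agents per Byzantine agent suffice to lose at most a fraction $\varepsilon$ of the precision. This is linear in $m$, whereas (1) is quadratic. We prove matching lower bounds for all aggregation rules. In particular, the exact tolerance is $1/(m+2)$, so one quarter is the limit for two test points and is unattainable for three or more.

The analysis of the algorithm uses the normalization behind Tyler's (1987) estimator. The lower bounds compare two families of directions, as the example of Paindaveine and Van Bever does. They adapt constructions from frame theory, which are credited where they are used.

*Notations and notions.* We write $A\preceq B$ if $B-A$ is positive semidefinite. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Two orthonormal bases of $\mathbb R^d$ or $\mathbb C^d$ are *unbiased* if $|\langle x,x'\rangle|^2=1/d$ for every $x$ in one and $x'$ in the other.

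## 2. Preliminary

Let $\eta\sim\mathcal{GP}(0,\ker)$ be observed as $y=\eta(z)+e$, with independent noise $e\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_e>0$. Let $\eta_*\in\mathbb R^m$ collect the values of $\eta$ at $m$ test points, and assume its prior covariance $K$ is positive definite. Given a dataset, $\eta_*$ has a Gaussian posterior $\mathcal N(\mu,\Sigma)$. Its precision is $J=\Sigma^{-1}$, and its credible ellipsoids are the sublevel sets of
$$q(x)=(x-\mu)^{\rm T}J(x-\mu).$$

The PoE of predictions $(\mu_i,J_i)$ with exponents $u_i\ge0$, not all zero, is
$$\hat J=\sum_iu_iJ_i,\qquad \hat\mu=\hat J^{-1}\sum_iu_iJ_i\mu_i. \tag{2}$$
Let $q_i$ and $\hat q$ be the corresponding quadratic functions. Completing the square gives
$$\hat q(x)=\sum_iu_iq_i(x)-\sum_iu_iq_i(\hat\mu)\le\sum_iu_iq_i(x). \tag{3}$$

## 3. Problem formulation

### 3.1 Network model

Each agent $i\in\mathcal V=\{1,\dots,n\}$ observes $\eta$ at its own deterministic inputs. At a given time it sends the cloud a report $(\mu_i,J_i)$ with $J_i\succ0$. A benign agent reports its posterior. The cloud returns an output $(\hat\mu,\hat J)$ with $\hat J\succeq0$.

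### 3.2 Attack model

At most $f=\alpha n$ agents are Byzantine, where $1\le f<n$. Their reports are arbitrary and may depend on $\eta$ and on all the data. The cloud knows $f$ but not their identities. Throughout, $\mathcal H$ ranges over the subsets of $\mathcal V$ of size $n-f$. At least one such set is entirely benign.

### 3.3 Objective

**Definition 1.** An output is *safe* if
$$\hat q(x)\le\max_{i\in\mathcal H}q_i(x)\quad\text{for all }x\in\mathbb R^m\text{ and all }\mathcal H. \tag{4}$$
It is *$\gamma$-efficient* if
$$a^{\rm T}\hat Ja\ge\gamma\min_{i\in\mathcal H}a^{\rm T}J_ia\quad\text{for all }a\in\mathbb R^m\text{ and all }\mathcal H. \tag{5}$$
Let $\gamma^*=\gamma^*(n,f,m)$ be the supremum of those $\gamma$ for which every list of reports has a safe, $\gamma$-efficient output.

The output $\hat J=0$ is safe, so $\gamma^*\ge0$. Identical reports show that $\gamma^*\le1$. Without attacks, (3) shows that the exponents $u_i=1/n$ give a safe, $1$-efficient output. Our objective is to determine $\gamma^*$.

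## 4. Safe product of experts

### 4.1 Algorithm statement

*Step 1.* The cloud forms the $(m+1)\times(m+1)$ matrices
$$Q_i=[\,I\;\;-\mu_i\,]^{\rm T}J_i\,[\,I\;\;-\mu_i\,].$$
Thus $q_i(x)$ is the quadratic form of $Q_i$ evaluated at $(x,1)$.

*Step 2.* It maximizes $\gamma$ over $u,v\in\mathbb R_+^n$ and symmetric $M$, subject to
$$\sum_iv_i=1,\qquad v_iQ_i\preceq M\ \ \forall i,\qquad \sum_{i\in\mathcal H}u_i\ge\gamma\ \ \forall\mathcal H, \tag{6}$$
$$\sum_iu_iQ_i\preceq\sum_iv_iQ_i-fM. \tag{7}$$

*Step 3.* It broadcasts the PoE (2) with exponents $u$.

The matrix $M$ caps the contribution of any one report, so subtracting $fM$ cancels whatever $f$ agents can contribute. The last constraint in (6) holds exactly when $(n-f)g-\sum_i\max(g-u_i,0)\ge\gamma$ for some real $g$. Hence Step 2 is a semidefinite program of size polynomial in $n$ and $m$.

### 4.2 Performance guarantee

Define
$$\bar\gamma=1-(m+2)\alpha .$$

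**Theorem 1.** Suppose $\alpha<1/(m+2)$.

**Part I** (Safety and efficiency). The output of the algorithm is safe and $\bar\gamma$-efficient. Hence $\gamma^*\ge\bar\gamma$.

**Part II** (Prediction error). Let $\mathcal H$ be a fixed set of $n-f$ benign agents, and let $c$ be the $(1-\delta/n)$-quantile of $\chi^2_m$. With probability at least $1-\delta$, simultaneously for all $a\in\mathbb R^m$,
$$|a^{\rm T}(\hat\mu-\eta_*)|^2\le c\,a^{\rm T}\hat J^{-1}a\le\frac c{\bar\gamma}\max_{i\in\mathcal H}a^{\rm T}\Sigma_ia .$$

The next theorem limits every rule, whatever its form or computational cost.

**Theorem 2.**

**Part I** (Tolerance). If $\alpha\ge1/(m+2)$, then $\gamma^*=0$.

**Part II** (Order). If $m$ is sufficiently large and $m+3\le1/\alpha\le m^2/10$, then
$$\gamma^*\le100\,\bar\gamma\qquad\text{and}\qquad1-\gamma^*\ge(1-\bar\gamma)/12 .$$

**Part III** (Leading constant). As $m\to\infty$,
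$$1-\gamma^*=(1-o(1))\,(m+2)\alpha$$
in each of the following cases:

- (a) $m\alpha\to0$ and $1/\alpha\le m^{3/2}/2$.
- (b) $m\alpha\to0$, $m=d+\lceil d^{3/4}\rceil$ with $d$ a power of $4$, and $1/\alpha\le d^2/2$.
- (c) $m\alpha=1/k$ for any fixed integer $k\ge2$, with $m$ in a suitable infinite set.

Case (b) covers asymptotically the whole range up to (1), beyond which the loss is zero.

Definition 1 allows arbitrary Gaussian reports. Restricting the reports to GPR posteriors does not help.

**Theorem 3.** Let $\ker(z,z')=\sigma_f^2\exp(-\|z-z'\|^2/2\ell^2)$ on $\mathbb R^{n_z}$, with $n_z\ge m$. For every $\gamma>\gamma^*$, there are $m$ test points and $n$ datasets of equal size whose exact posteriors admit no safe, $\gamma$-efficient output.

**Remark 1.** The proof of Theorem 2 uses safety only for the unit ellipsoids $\{q\le1\}$. Parts II and III use reports with equal means. Part I uses reports that conflict, but equal means already force zero efficiency when $\alpha\ge1/(m+1)$ (Section 6.2).

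**Remark 2.** Safety is a worst-case requirement and assumes nothing about the dependence between local errors. Theorem 2 does not cover rules that use independence of the noise to obtain coverage only on average.

## 5. Proofs

### 5.1 Proof of Theorem 1

*Roadmap of the proof.* By separation, it suffices to satisfy (7) after taking the trace against one matrix $B$ at a time. For a fixed $B$, explicit weights do this.

**Lemma 1.** Let $Q_1,\dots,Q_n$ be nonzero positive semidefinite $D\times D$ matrices, and suppose $(D+1)\alpha<1$. Then (6) and (7) are feasible with $\gamma=1-(D+1)\alpha$.

*Proof.* The constraints give $M\succeq0$, and the trace of (7) then bounds $u$ and $M$. These bounds are uniform under small perturbations of the $Q_i$. By compactness, it suffices to treat $Q_i\succ0$ and $0<\gamma<1-(D+1)\alpha$.

Consider the nonempty convex set
$$\mathcal K=\Big\{\sum_i(v_i-u_i)Q_i-fM:\ u,v\in\mathbb R_+^n\text{ and }M\text{ satisfy (6)}\Big\}.$$
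Suppose it contains no positive definite matrix. Separating it from the open positive definite cone gives a nonzero $B\succeq0$ with $\operatorname{tr}(BX)\le0$ for all $X\in\mathcal K$.

Put $\tau_i=\operatorname{tr}(BQ_i)>0$, and relabel so that $\tau_1\le\dots\le\tau_n$. With $Z=\sum_{i>f}1/\tau_i$, define
$$u_i=\frac{\gamma}{Z\tau_i},\qquad v_i=\begin{cases}0,&i\le f,\\ 1/(Z\tau_i),&i>f.\end{cases}$$
Then $\sum_iv_i=1$, and the $n-f$ smallest $u_i$ sum to $\gamma$.

For $\epsilon>0$, let $B_\epsilon=B+\epsilon I$ and $c_\epsilon=\max_i\operatorname{tr}(B_\epsilon Q_i)/\tau_i$. The largest eigenvalue of $B_\epsilon^{1/2}Q_iB_\epsilon^{1/2}$ is at most its trace, so $Q_i\preceq c_\epsilon\tau_iB_\epsilon^{-1}$. Hence $M=c_\epsilon B_\epsilon^{-1}/Z$ satisfies (6). Since $\operatorname{tr}(BB_\epsilon^{-1})\le D$, the resulting $X\in\mathcal K$ has
$$\operatorname{tr}(BX)\ge\frac{(n-f)-\gamma n-c_\epsilon fD}{Z}.$$
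As $\epsilon\to0$ we have $c_\epsilon\to1$, and the numerator tends to $n(1-(D+1)\alpha-\gamma)>0$. This is a contradiction. ∎

**Part I.** By the same compactness, the maximum in Step 2 is attained. Lemma 1 with $D=m+1$ shows that it is at least $\bar\gamma$.

Fix $\mathcal H$. Since $\sum_{i\notin\mathcal H}v_iQ_i\preceq fM$, (7) gives $\sum_iu_iQ_i\preceq\sum_{i\in\mathcal H}v_iQ_i$. Evaluating at $(x,1)$ and using (3),
$$\hat q(x)\le\sum_{i\in\mathcal H}v_iq_i(x)\le\max_{i\in\mathcal H}q_i(x).$$
Next, with $w_i=u_i/\sum_{j\in\mathcal H}u_j$,
$$\hat J\succeq\sum_{i\in\mathcal H}u_iJ_i\succeq\bar\gamma\sum_{i\in\mathcal H}w_iJ_i, \tag{8}$$
which implies (5).

**Part II.** Each benign $q_i(\eta_*)$ has the $\chi_m^2$ distribution. A union bound and (4) give $\hat q(\eta_*)\le c$ with probability at least $1-\delta$. The first inequality then follows from Cauchy–Schwarz. By (8) and operator convexity of the inverse, $\hat J^{-1}\preceq\bar\gamma^{-1}\sum_{i\in\mathcal H}w_i\Sigma_i$, which gives the second. ∎

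### 5.2 Proof of Theorem 2

Write $r=1/\alpha$. If $r\le N$, we can split $\mathcal V$ into $N$ groups of size at most $f$, some possibly empty. Each group is avoided by some $\mathcal H$. In every construction, the members of a group send the same report.

**Part I.** Consider the simplex with vertices $p_0=0$ and $p_j=e_j$ for $1\le j\le m$. Its barycentric coordinates are $\phi_0(x)=1-\mathbf 1^{\rm T}x$ and $\phi_j(x)=x_j$. For $j=0,\dots,m$, let $\mu_j$ be any vertex other than $p_j$, so that $\phi_j(\mu_j)=0$. Fix $T>0$, and let the $m+2$ groups report
$$q_j(x)=T\phi_j(x)^2+\tfrac12\|x-\mu_j\|^2\quad(0\le j\le m),\qquad q_{m+1}(x)=\tfrac12\|x\|^2 .$$
We have $q_j(p_l)\le1$ whenever $j\ne l$. Taking $\mathcal H$ to avoid group $l$, safety gives $\hat q(p_l)\le1$ for every $l$. By the triangle inequality, $e_j^{\rm T}\hat Je_j\le4$, and so $\mathbf 1^{\rm T}\hat J\mathbf 1\le4m^2$.

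Taking $\mathcal H$ to avoid group $m+1$, efficiency gives $\mathbf 1^{\rm T}\hat J\mathbf 1\ge\gamma T$. Since $T$ is arbitrary, $\gamma^*=0$.

*Roadmap of Parts II and III.* Lemma 2 reduces the problem to finding two families of directions. Safety bounds $\hat J$ from above on one family, and efficiency bounds it from below on the other. Lemmas 3–5 construct such families.

**Definition 2.** Let $S_1,\dots,S_N$ be positive semidefinite $m\times m$ matrices, with $N\ge2$. Let $L(x)$ and $U(x)$ be the second smallest and second largest of the $N$ numbers $x^{\rm T}S_jx$. The matrices form an *$(N,m,\gamma)$-obstruction* if there are finite lists of vectors $\mathcal A$ and $\mathcal C$ with
$$\sum_{a\in\mathcal A}aa^{\rm T}\preceq\sum_{b\in\mathcal C}bb^{\rm T},\qquad \sum_{a\in\mathcal A}L(a)>0,\qquad\sum_{b\in\mathcal C}U(b)\le\gamma\sum_{a\in\mathcal A}L(a).$$

A finitely supported random vector will stand for the list of its values, each multiplied by the square root of its probability. The sums above then become expectations.

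**Lemma 2.** If an $(N,m_0,\gamma)$-obstruction exists, then $\gamma^*(n,f,m)\le\gamma$ whenever $m\ge m_0$ and $r\le N+m-m_0$.

*Proof.* First let $m=m_0$. Group $j$ reports mean $0$ and precision $S_j+\epsilon I$. Consider a safe, $\gamma'$-efficient output.

Take a nonzero $b\in\mathcal C$, and let $\mathcal H$ avoid a group that maximizes $b^{\rm T}S_jb$. The two points $\pm x$, where $x=b/\sqrt{U(b)+\epsilon\|b\|^2}$, lie in the unit ellipsoid of every agent in $\mathcal H$. Thus $2x^{\rm T}\hat Jx\le\hat q(x)+\hat q(-x)\le2$, which means
$$b^{\rm T}\hat Jb\le U(b)+\epsilon\|b\|^2 .$$
For $a\in\mathcal A$, avoiding a minimizing group gives $a^{\rm T}\hat Ja\ge\gamma'L(a)$. Since $\hat J\succeq0$,
$$\gamma'\sum_aL(a)\le\sum_aa^{\rm T}\hat Ja\le\sum_bb^{\rm T}\hat Jb\le\sum_bU(b)+\epsilon\sum_b\|b\|^2 .$$
Letting $\epsilon\to0$ yields $\gamma^*\le\gamma$.

It remains to increase $N$ and $m_0$ by one together. Use the matrices $S_j\oplus0$ and one new matrix $0\oplus1$. Replace each $a$ by the two vectors $(a,\pm\sqrt{L(a)})/\sqrt2$, and each $b$ by $(b,0)$. Add to $\mathcal C$ the vector $(0,\sqrt{\sum_aL(a)})$, on which $U$ vanishes. The sums of $L$ and $U$ are unchanged, and both sides of the matrix inequality gain the same diagonal entry. ∎

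The first construction follows the blow-up idea that Bukh and Cox (2020) use for nearly orthogonal vectors.

**Lemma 3.** If $s$ is a power of two and $g\ge2$ is even, there is a $\big(2sg,\ 2sg-s,\ 1/(g-1)\big)$-obstruction.

*Proof.* Let $W$ be the Sylvester Hadamard matrix of order $2s$. It is symmetric and has trace zero, so its eigenvalues are $\pm\sqrt{2s}$, each with multiplicity $s$. Hence, with $N=2sg$,
$$G=I_N-\frac1{g\sqrt{2s}}\,W\otimes\mathbf 1_g\mathbf 1_g^{\rm T}$$
is positive semidefinite of rank $N-s$. Write $G=X^{\rm T}X$, where $X$ has columns $x_1,\dots,x_N\in\mathbb R^{N-s}$. Take $S_j=x_jx_j^{\rm T}$ and $\mathcal C=(x_j)_j$. Every off-diagonal entry of $G$ has square $1/(2sg^2)$, so $\sum_bU(b)\le1/g$.

Let $\xi$ be uniform over the sign vectors that sum to zero on each of the $2s$ blocks of length $g$. Then $G\xi=\xi$. Distinct entries of $\xi$ have covariance $-1/(g-1)$ within a block and $0$ across blocks, so $\mathbb E\xi\xi^{\rm T}\preceq\frac g{g-1}I$.

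Put $a=\sqrt{(g-1)/g}\,X\xi$. Then $\mathbb Eaa^{\rm T}\preceq XX^{\rm T}=\sum_bbb^{\rm T}$, and $a^{\rm T}S_ja=(g-1)/g$ for every $j$. ∎

The second construction adapts Steiner and Kirkman frames (Fickus, Mixon and Tremain, 2012; Jasper, Mixon and Fickus, 2014).

**Lemma 4.** Suppose a set of $\nu\ge2$ points has $R$ partitions, where partition $\pi$ consists of blocks of size $k_\pi$. Suppose any two points share a block in at most one partition, and a Hadamard matrix $W$ of order $R$ exists. Then there is a $\big(\nu R,\ \sum_\pi\nu/k_\pi,\ \nu/\sum_\pi k_\pi\big)$-obstruction.

*Proof.* Use one coordinate for each block of each partition. For a point $P$ and a row $j$ of $W$, let $x_{P,j}$ have entry $W_{j\pi}$ at the block of $\pi$ containing $P$, for each $\pi$, and zeros elsewhere. Take $S_{P,j}=x_{P,j}x_{P,j}^{\rm T}$ and $\mathcal C=(x_{P,j})_{P,j}$.

Distinct vectors with the same $P$ are orthogonal. Vectors with different $P$ share at most one nonzero coordinate. Hence $\sum_bU(b)\le\nu R$. The columns of $W$ are also orthogonal, so $\sum_bbb^{\rm T}$ is diagonal, with entry $Rk_\pi$ at each block of $\pi$.

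Let $a_\pi$ have independent uniform entries $\pm\sqrt{Rk_\pi}$ on the blocks of $\pi$, and zeros elsewhere. Then $\sum_\pi\mathbb Ea_\pi a_\pi^{\rm T}=\sum_bbb^{\rm T}$. Each $x_{P,j}$ has exactly one nonzero entry on the blocks of $\pi$, so $L(a_\pi)=Rk_\pi$. ∎

For the third construction, an *$(N,m,\theta)$-system* consists of positive semidefinite $m\times m$ matrices $S_1,\dots,S_N$ and finitely supported random vectors $a,b_1,\dots,b_N$ such that, for all $j,l$,
$$b_l^{\rm T}S_jb_l=\theta+1_{\{j=l\}},\qquad a^{\rm T}S_ja=\theta+\frac1N,\qquad\mathbb Eaa^{\rm T}=\frac1N\sum_l\mathbb Eb_lb_l^{\rm T}.$$
The first two identities are required to hold surely. For $N\ge2$, taking $\mathcal C=(b_l/\sqrt N)_l$ makes the system an obstruction with
$$1-\gamma=\frac1{N\theta+1}. \tag{9}$$
The *trivial* $(k,k,0)$-system has $S_j=e_je_j^{\rm T}$, $b_l=e_l$, and $a$ uniform on $\{\pm k^{-1/2}\}^k$.

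The next lemma appends coordinates to unbiased bases, an idea that goes back to the equiangular lines of de Caen (2000).

**Lemma 5.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Suppose $\mathbb F^d$ has $k+1$ pairwise unbiased bases and a $(k,m_0,\theta)$-system exists. Then a $\big(kd,\ m_0+\dim_{\mathbb R}\mathbb F^d,\ (1+\theta)/d\big)$-system exists.

*Proof.* Take one of the bases to be the standard basis, and number the others $1,\dots,k$. For $x$ in basis $j$, let $S'_{j,x}$ be the matrix of the real quadratic form
$$(z,z')\mapsto|\langle x,z\rangle|^2+z'^{\rm T}S_jz'/d\qquad\text{on }\mathbb F^d\oplus\mathbb R^{m_0}.$$
Let $\omega$ be uniform on $\{\pm1\}$ if $\mathbb F=\mathbb R$, and on $\{\pm1,\pm\mathrm i\}$ if $\mathbb F=\mathbb C$. Let $e$ be a uniformly chosen standard basis vector. Take $\omega$ and $e$ independent of each other and of the given system. Set $b'_{j,x}=(\omega x,b_j)$ and $a'=(\omega e,a)$.

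The form $S'_{j,x}$ takes the following values:

- $1/d+\theta/d$ at $b'_{l,x'}$ with $l\ne j$;
- $(\theta+1)/d$ at $b'_{j,x'}$ with $x'\ne x$;
- $1+(\theta+1)/d$ at $b'_{j,x}$;
- $1/d+(\theta+1/k)/d$ at $a'$.

These are the required values. Now compare $\mathbb Ea'a'^{\rm T}$ with the average of the matrices $\mathbb Eb'_{j,x}b'^{\rm T}_{j,x}$. In both, $\omega$ removes the off-diagonal blocks, and the first diagonal block is $I/\dim_{\mathbb R}\mathbb F^d$. The second diagonal blocks agree by hypothesis. ∎

We use three published facts.

- **(F1)** $\mathbb C^p$ has $p+1$ pairwise unbiased bases when $p$ is prime (Wootters and Fields, 1989). $\mathbb R^d$ has $d/2+1$ of them when $d\ge4$ is a power of $4$ (Calderbank et al., 1997).
- **(F2)** A Hadamard matrix of order $p+1$ exists for each prime $p\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, the ratio of consecutive such primes tends to $1$.
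- **(F3)** For fixed $k\ge2$ and all large $\nu\equiv k\pmod{k(k-1)}$, a set of $\nu$ points has $(\nu-1)/(k-1)$ partitions into blocks of size $k$, with every pair of points in exactly one block (Ray-Chaudhuri and Wilson, 1973).

**Part II.** Since $r\ge m+3$,
$$\bar\gamma=\frac{r-m-2}r\ge\frac{r-m}{3r}.$$

*Case 1: $r-m\le m/32$.* Choose a power of two $s$ with $r-m\le s<2(r-m)$, so that $m/(4s)>4$. Put $g=2\lfloor m/(4s)\rfloor$. Then $2sg\le m$ and $g-1\ge m/(4s)$. Lemmas 2 and 3 give
$$\gamma^*\le\frac{4s}m\le\frac{8(r-m)}m .$$
The right side is at most $24\bar\gamma r/m\le25\bar\gamma$. It is also at most $1/4$. Both claims follow.

*Case 2: $r-m>m/32$.* Here $\bar\gamma\ge1/99$, which gives the first claim. Let $p$ be the largest prime not exceeding $m/3$, and let $k=\lceil r/p\rceil$. For large $m$ we have $p\ge m/4$ and $p^2\ge m^2/10\ge r$, so $k\le p$.

Apply Lemma 5 over $\mathbb C$ to the trivial system. This gives a $(kp,\,k+2p,\,1/p)$-system, and $k+2p\le m$. By (9) and Lemma 2,
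$$1-\gamma^*\ge\frac1{k+1}\ge\frac m{6r}\ge\frac{1-\bar\gamma}{12}.$$

**Part III.** Theorem 1 gives $1-\gamma^*\le(m+2)\alpha$. It remains to prove $1-\gamma^*\ge(1-o(1))\,m/r$.

(a) Let $p$ be the largest prime with $p\equiv3\pmod4$ and $p(p+1)\le m$. By (F2), $p\sim\sqrt m$. Put $k=\lceil r/(p(p+1))\rceil$. Then $k\sim r/m\to\infty$, and $k\le p$ for large $m$.

Take the $kp$ points on $k$ vertical lines of the affine plane over the field with $p$ elements. Each of the $p$ non-vertical directions partitions these points into blocks of size $k$. The vertical direction partitions them into blocks of size $p$. Lemma 4 yields a $\big(kp(p+1),\ p^2+k,\ k/(k+1)\big)$-obstruction. By Lemma 2, $1-\gamma^*\ge1/(k+1)\sim m/r$.

(b) Put $k=\lceil r/d\rceil\le d/2$, so that $k\sim r/m\to\infty$. If $k\le d^{3/4}$, apply Lemma 5 in $\mathbb R^d$ to the trivial system. The dimension is $d+k\le m$, so $1-\gamma^*\ge1/(k+1)$.

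Otherwise, let $d'$ be the power of $4$ in $\{\sqrt d,2\sqrt d\}$, and put $k'=\lceil k/d'\rceil$. For large $d$, the number $d'$ divides $d/2$. Hence $k'd'\le d/2$ and $k'\le d'/2$. Also $k'd'\sim k$.

Apply Lemma 5 to the trivial $(k',k',0)$-system, first in $\mathbb R^{d'}$ and then in $\mathbb R^d$. The result has $N=k'd'd\ge r$ and $N\theta=k'd'(1+1/d')\sim k$. Its dimension is $d+d'+k'\le d+3\sqrt d\le m$ for large $d$. The claim follows from (9) and Lemma 2.

(c) Take the partitions in (F3) and keep $R$ of them, where $R$ is the largest order of a Hadamard matrix not exceeding $(\nu-1)/(k-1)$. By (F2), $R\sim\nu/(k-1)$. With $m=\nu R/k$, Lemma 4 gives a $(km,\,m,\,\nu/(Rk))$-obstruction. Since $\nu/(Rk)\to1-1/k$, Lemma 2 completes the proof. ∎

### 5.3 Proof of Theorem 3

Fix $\gamma>\gamma^*$, and call a list of reports *solvable* if it has a safe, $\gamma$-efficient output. Solvability is invariant under the common rescaling $(\mu_i,\Sigma_i)\mapsto(s\mu_i,s^2\Sigma_i)$.

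Solvable lists also form a closed set. Along a convergent sequence of them, (4) with $\|x\|\to\infty$ bounds $\hat J$ from above, and (5) bounds it from below by a positive multiple of $I$. Then (4) at $x=0$ bounds $\hat\mu$. A subsequence of the outputs therefore converges, and (4) and (5) pass to the limit.

Hence some nonempty open set of lists is unsolvable. It suffices to approximate an arbitrary list by posteriors, up to a common rescaling.

Take the test points $he_1,\dots,he_m$, with $h\to0$. Then
$$K=\sigma_f^2\big[(1-e^{-h^2/\ell^2})I+e^{-h^2/\ell^2}\mathbf 1\mathbf 1^{\rm T}\big]\succeq c_0h^2I$$
for some $c_0>0$. For fixed $a\in\mathbb R^m$ with $\mathbf 1^{\rm T}a=1$, the residual $\eta(ha)-a^{\rm T}\eta_*$ has variance $O(h^4)$. Indeed, this linear combination annihilates affine functions, so the constant and quadratic terms in the expansion of the kernel cancel.

Given $\Sigma\succ0$, write
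$$\Sigma^{-1}=\sum_{l=1}^mw_la_la_l^{\rm T},\qquad w_l>0,\quad\mathbf 1^{\rm T}a_l=1.$$
To obtain this, choose an orthonormal basis with no vector orthogonal to $\Sigma^{-1/2}\mathbf 1$, apply $\Sigma^{-1/2}$ to it, and rescale. Let $A$ be the invertible matrix with rows $a_l^{\rm T}$.

Let the agent sample the input $ha_l$ exactly $\lceil w_l\sigma_e^2/h^3\rceil$ times. The vector of sample averages is sufficient and equals $A\eta_*+\zeta+\bar e$, where $\zeta$ collects the residuals and $\bar e$ is the averaged noise. Multiplying by $A^{-1}$ gives
$$Y=\eta_*+\xi,\qquad\xi=A^{-1}(\zeta+\bar e),\qquad\operatorname{Cov}(\xi)=h^3(\Sigma+o(1)).$$
For small $h$, $\operatorname{Cov}(Y)\succeq c_0h^2I/2$. Also $\operatorname{Cov}(\bar e,Y)=O(h^3)$. Therefore $\mathbb E[\bar e\mid Y]$ has covariance $O(h^4)$. So does $\mathbb E[\zeta\mid Y]$, by Jensen's inequality. It follows that
$$\operatorname{Cov}(\eta_*\mid Y)=\operatorname{Cov}(\xi\mid Y)=\operatorname{Cov}(\xi)-O(h^4)=h^3(\Sigma+o(1)).$$

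The posterior mean is linear in $Y$ and has covariance $K-O(h^3)\succ0$. Suitable outputs therefore give it any prescribed value, in particular $h^{3/2}\mu$.

Do this for every agent with the same small $h$. Finally, equalize the dataset sizes by adding zero outputs at a distant input. Their effect on the posteriors vanishes as the distance grows. ∎

## 6. Toy examples

### 6.1 Separate trimming is not safe

Let $m=1$, $n=5$, $f=1$ and $\eta_*=0$. For $T>1$, let the benign (mean, variance) pairs be
$$(-\tfrac12,\tfrac14),\quad(0,1),\quad(0,1),\quad(T,T^2).$$
Each mean is within one standard deviation of the truth. The Byzantine agent reports $(T/2,1)$.

With trimming fraction $1/5$, the rule of Zhang, Yuan and Zhu (2025) discards the first and fourth benign reports and returns $(T/6,1)$. Its error is $T/6$ standard deviations, which is unbounded in $T$. By Theorem 1, the output of Section 4.1 is within one of its own standard deviations of the truth.

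### 6.2 Any kernel and any test set

Let $K\succ0$ be arbitrary and let $\alpha\ge1/(m+1)$. Group $0$ has no data. For $1\le j\le m$, group $j$ has sampled test point $j$ exactly $t$ times, with zero outputs. All means are zero, and
$$J_0=K^{-1},\qquad J_j=K^{-1}+(t/\sigma_e^2)\,e_je_j^{\rm T}.$$
As in Lemma 2, safety forces $\hat J_{jj}\le(K^{-1})_{jj}$, so $\mathbf 1^{\rm T}\hat J\mathbf 1\le m\operatorname{tr}K^{-1}$. Taking $\mathcal H$ to avoid group $0$ then gives
$$\gamma\le m\sigma_e^2\operatorname{tr}(K^{-1})/t .$$
The toy experiment of Zhang, Yuan and Zhu (2025) has $40$ agents and $120$ test points. At those sizes, a single Byzantine agent rules out any positive efficiency for the joint prediction that holds uniformly in $t$.

## 7. Conclusion

A safe aggregate of joint predictions at $m$ test points can keep a fixed fraction of the benign precision exactly when $\alpha<1/(m+2)$. A weighted PoE keeps the fraction $1-(m+2)\alpha$, and Theorem 2 shows that this is essentially optimal. The exact value of $\gamma^*$ remains open in general. In particular, we do not know its limit when $m\alpha$ tends to a number in $(0,1)$ that is not the reciprocal of an integer.
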